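# PHANTOM BOUNDARIES: COLLAPSE OF THE BOOTSTRAP INDIFFERENCE ZONE IN PURE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independent observations are made on a grid, and a boundary is fitted by choosing the candidate that best separates two empirical distributions. Krishnamoorthy and Carlstein display the uncertainty of this fit as a *bootstrap indifference zone*. What does the zone look like when the observations are identically distributed, so that there is no boundary to find?

For the customary norms, and under a compactness condition on the candidates, there is an exact criterion. The volume of the zone tends to zero at every level if and only if the Rademacher complexity $m$ of the candidates diverges. In that case, the bootstrap probability of straying a fixed distance from the spurious fit has logarithm of exact order $-m^2$.

Lipschitz boundaries collapse in every dimension $d\ge2$, for every mean-dominant norm. In an explicit example the bootstrap zone vanishes, while the zone that it is meant to estimate covers at least an eighth of the cube.

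The same bootstrap run can expose the error. Resampling asymptotically doubles the maximal criterion value in pure noise, and leaves it unchanged when there is a real boundary.

## 1. INTRODUCTION

**1.1 The Boundary Estimator.** Let $I$ be a grid of $N\ge3$ nodes in $[0,1]^d$, carrying independent observations $X_i$. These have distribution $F$ on an unknown set $\Theta\subset I$, and distribution $G$ elsewhere. The user supplies a family $\mathcal T_I$ of *candidates*. We identify a candidate with the set $T$ of nodes on one designated side of it, and write
$$t_T:=|T|/N,\qquad \partial(T,A):=|T\triangle A|/N .$$

Let $\bar h_T$ and $\underline h_T$ be the empirical c.d.f.s inside and outside $T$. The estimator $\hat\Theta$ of Carlstein and Krishnamoorthy (1992) maximizes
$$D(T):=t_T(1-t_T)\,S\big(|\bar h_T(X_i)-\underline h_T(X_i)|:\ i\in I\big)$$
over $\mathcal T_I$. We break ties uniformly at random.

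Here $S$ is a *mean-dominant norm* [Carlstein (1988)]: it is symmetric, homogeneous, subadditive and monotone on $\mathbf R_+^N$, equals 1 at $(1,\dots,1)$, and is at least the arithmetic mean. The customary choices are the *power means* $(N^{-1}\sum v_i^p)^{1/p}$ with fixed $p\in[1,\infty]$. They include the Cramér–von Mises ($p=2$) and Kolmogorov–Smirnov ($p=\infty$) norms.

**1.2 The Indifference Zone.** Krishnamoorthy and Carlstein (1992) [K&C below] draw independent $X_i^*$ from $\bar h_{\hat\Theta}$ inside $\hat\Theta$ and from $\underline h_{\hat\Theta}$ outside it. These data give a new criterion $D^*$, with maximizer $\hat\Theta^*$. Write $\mathbf P^*$ for probability given the original data and $\hat\Theta$, and put $p_i^*:=\mathbf P^*\{i\in\hat\Theta^*\}$. The bootstrap indifference zone and its volume are
$$Z^*_{(1-\alpha)}:=\{i:\ \alpha/2\le p_i^*\le1-\alpha/2\},\qquad q^*_\alpha:=|Z^*_{(1-\alpha)}|/N .$$
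They estimate the *true zone* and its volume $q_\alpha$, defined in the same way from $p_i:=\mathbf P\{i\in\hat\Theta\}$. A thin zone is read as evidence that $\hat\Theta$ varies little from sample to sample. K&C support this reading by simulations with straight boundaries.

**1.3 Conditions on the Candidates.** Limits are taken along a sequence of grids with $N\to\infty$. Fix $\sigma\in(0,\frac12]$.

REGULARITY CONDITION (C.1): [Balance and Orientation]

For all $T,A\in\mathcal T_I$, we have $\sigma\le t_T\le1-\sigma$ and $\partial(T,A)\le1-\sigma$.

REGULARITY CONDITION (C.2): [Bracketing]

Let $K(\delta)$ be the least number of cells in a partition of $\mathcal T_I$ such that the members of each cell all agree outside some set of at most $\delta N$ nodes. For each $\delta>0$, $K(\delta)$ is bounded as $N\to\infty$.

REGULARITY CONDITION (C.3): [Non-trivial Choice]

Some two candidates satisfy $\partial(T,A)\ge\sigma$.

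The last inequality in C.1 prevents the two sides of a boundary from exchanging labels, which would make $p_i^*$ meaningless. Condition C.2 allows $K(\delta)$ to grow arbitrarily fast as $\delta\downarrow0$.

**1.4 The Bootstrap in Pure Noise.** By *pure noise* we mean that $F=G$ is continuous. The estimator still returns a boundary, which we call a *phantom*.

*Collapse:* One would hope that a phantom comes with a wide zone. Section 2 determines when it comes with a vanishing one.

*Lipschitz Boundaries:* Section 3 shows that collapse occurs for Lipschitz boundaries, the example K&C give to motivate a graphical display. Their simulated example lies on the other side of the dividing line.

*Diagnosis:* Section 4 distinguishes a phantom from a real boundary by the ratio
$$R^*:=D^*(\hat\Theta^*)/D(\hat\Theta).$$

## 2. COLLAPSE OF THE ZONE

**2.1 Motivation.** A flexible boundary earns most of its criterion value by fitting the noise close to itself. Resampling then spreads the contrast obtained there over the two whole regions. A replicate that stays near the phantom collects this contrast, and can also fit fresh noise. A distant replicate forfeits part of the contrast.

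The closest earlier results concern change-points. Dümbgen (1991) obtains valid confidence sets by inverting bootstrap tests. Ferger (2001) finds limit laws of change-point estimators when there is no change. Seijo and Sen (2011) study bootstrap failure for a real jump under random design.

Small variability has been explained elsewhere by a unique population optimum [Ben-David, von Luxburg and Pál (2006), for clustering], or by convexity of the model [Kur, Putterman and Rakhlin (2023)]. In those settings the estimator really is stable. Here the population criterion is identically zero, and the stability can exist only in the bootstrap.

Our criterion recalls the theorem of Giné and Zinn (1990), which ties the bootstrap central limit theorem to the Donsker property. That theorem does not describe maximizers when the property fails, and we know of no earlier result giving the collapse or the doubling. The device of replacing local suprema by their means is familiar from Chatterjee (2014).

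**2.2 Complexity of the Candidates.** Put $c_T(i):=\mathbb I\{i\in T\}-t_T$, so that $\sum_i c_T(i)=0$. With independent fair signs $e_i$, define
$$m:=N^{-1/2}\,\mathbf E\max_{T\in\mathcal T_I}\Big|\sum_i e_ic_T(i)\Big| .$$
Under C.1, Khintchine's inequality gives $m\ge\sqrt\sigma/2$. Let $L:=1$ if $S$ is a power mean, and $L:=\sqrt{\log N}$ otherwise. Define
$$H(\delta):=\log 2K(\delta),\qquad J(\delta):=\int_{\delta/2}^1\sqrt{H(u)/u}\,du,\qquad \omega:=\inf_{0<\delta\le1}\Big\{\delta+\frac{J(\delta)+L}{m}\Big\}.$$
All of these depend on $I$. Since $H$ is nonincreasing, $\sqrt{\delta H(\delta)}\le2J(\delta)$ and $J(\delta)\ge\frac25$. Under C.2, $m/L\to\infty$ implies $\omega\to0$.

**2.3 Collapse Results.** Assume pure noise. Unless stated otherwise, constants $C$ depend only on $\sigma$ and, for a power mean, on $p$.

**Theorem 1: [Dichotomy]** *Assume C.1–C.3.*

*(a) Suppose $m/L\to\infty$. Then $\mathbf Eq^*_\alpha\le C\omega/\alpha\to0$ for every $\alpha\in(0,1)$, and $R^*\to2$ in probability. For each $0<\varepsilon<\sigma/2$, the quantity*
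$$-m^{-2}\log\mathbf P^*\{\partial(\hat\Theta^*,\hat\Theta)>\varepsilon\}$$
*is bounded away from $0$ and $\infty$ in probability.*

*(b) Suppose $m$ is bounded. Then for each $\eta>0$ there is an $\alpha>0$ with $\liminf\mathbf P\{q^*_\alpha\ge\sigma/2\}\ge1-\eta$.*

*In particular, for a power mean,*
$$q_\alpha^*\to0\ \text{ in probability for every }\alpha\quad\Longleftrightarrow\quad m\to\infty .$$

This follows from two bounds. The first is non-asymptotic, and its probability includes both sampling and resampling.

**Theorem 2: [Upper Bound on Straying]** *Under C.1, for every $s\ge0$,*
$$\mathbf P\Big\{\partial(\hat\Theta^*,\hat\Theta)+\min(1,|R^*-2|)>C(\omega+s/m)\Big\}\le Ce^{-s^2}.$$

**Theorem 3: [Lower Bound on Straying]** *Assume C.1 and C.2, and let $\varepsilon,\eta>0$. There is a constant $C'=C'(\sigma,\varepsilon,\eta)$ such that, for all large $N$, with probability at least $1-\eta$,*
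$$\min_{A\in\mathcal T_I}\mathbf P^*\{\partial(\hat\Theta^*,A)\le\varepsilon\}\ge e^{-C'm^2}.$$

We do not claim that the volume bound $\omega$ is sharp. For norms other than power means, we leave open the case in which $m\to\infty$ but $m/\sqrt{\log N}\not\to\infty$.

**2.4 Proofs.**

*Proof of Theorem 1:* (a) A node of the zone lies in $\hat\Theta^*\triangle\hat\Theta$ with bootstrap probability at least $\alpha/2$. Hence $q^*_\alpha\le(2/\alpha)\mathbf E^*\partial(\hat\Theta^*,\hat\Theta)$. Integrate Theorem 2 and use $1/m\le\omega$ to bound $\mathbf Eq_\alpha^*$. The same bound holds for a zone computed from any finite number of replicates.

Taking $s$ to be a small multiple of $\varepsilon m$ gives $R^*\to2$. It also gives
$$\mathbf E\,\mathbf P^*\{\partial(\hat\Theta^*,\hat\Theta)>\varepsilon\}\le Ce^{-c\varepsilon^2m^2}$$
for large $N$, to which we apply Markov's inequality. In the other direction, C.3 provides a candidate at distance at least $\sigma/2$ from $\hat\Theta$. Apply Theorem 3 to it, with radius $(\sigma/2-\varepsilon)/2$.

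(b) Apply Theorem 3 with $\varepsilon=\sigma/8$. Its lower bound exceeds a constant $\pi>0$. Conditionally on $\partial(\hat\Theta^*,A)\le\varepsilon$, all but $2\varepsilon N$ nodes are labelled as in $A$ with probability at least $\frac12$. Use this for both candidates in C.3. At least $(\sigma-4\varepsilon)N$ nodes then have $\pi/2\le p_i^*\le1-\pi/2$, so we may take $\alpha=\pi$.

For the final equivalence, apply (b) along a subsequence on which $m$ is bounded. □

*Proof of Theorem 2:* The argument uses five lemmas. We use the symmetrization, contraction and Lévy inequalities [Ledoux and Talagrand (1991)], and the Bernstein, Dudley and bounded-difference inequalities [Boucheron, Lugosi and Massart (2013)]. The last states that if changing the $i$th of several independent variables changes $\phi$ by at most $b_i$, then
$$\mathbf Ee^{\lambda(\phi-\mathbf E\phi)}\le e^{\lambda^2\sum b_i^2/8},\qquad \mathbf P\Big\{\pm(\phi-\mathbf E\phi)>\big(\tfrac z2\textstyle\sum b_i^2\big)^{1/2}\Big\}\le e^{-z}. \tag{1}$$

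The procedure is invariant under strictly increasing transformations, so we take $X_i=U_i$ uniform on $(0,1)$. Let $Q_i$ be the c.d.f. from which $X_i^*$ is drawn. Realize $X_i^*$ as $Q_i^{-1}(U_i')$, where $U'$ is an independent copy of $U$.

For any data in $[0,1]$, with pooled empirical c.d.f. $h$, define
$$V_T(y):=N^{-1/2}\sum_ic_T(i)\,\mathbb I\{X_i\le y\},\qquad \kappa:=\sqrt N\sup_{0\le y\le1}|h(y)-y| .$$
Thus $V_T=\sqrt N\,t_T(1-t_T)(\bar h_T-\underline h_T)$. A prime or a star indicates that the data are $U'$ or $X^*$. The seminorm
$$\|v\|:=S\big(|v(1/N)|,\dots,|v(N/N)|\big)$$
satisfies $\|v\|\le\|v\|_\infty$.

**Lemma 1:**

(a) For any data in $[0,1]$, $|\sqrt N D(T)-\|V_T\||\le3\kappa$.

(b) For any independent data, $\mathbf E\max_T\|V_T-\mathbf EV_T\|_\infty\le4m$ and $\sqrt N\,\mathbf E\|h-\mathbf Eh\|_\infty\le4$.

(c) For uniform data, $M:=\mathbf E\max_T\|V_T\|$ lies in $[m/5,\,4m]$.

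*Proof:* (a) We have $\sqrt ND(T)=S(|V_T(X_{(r)})|:r\le N)$, and $|V_T(y)-V_T(y')|\le\sqrt N|h(y)-h(y')|$. The jumps of $h$ are at most $2\kappa/\sqrt N$, so $|h(X_{(r)})-r/N|\le2\kappa/\sqrt N$. Also $|h(r/N)-r/N|\le\kappa/\sqrt N$. Hence $|V_T(X_{(r)})-V_T(r/N)|\le3\kappa$ for each $r$.

(b) Symmetrization costs a factor 2. Given the data, the symmetrized sums are partial sums, in sorted order, of independent symmetric vectors indexed by $T$. Lévy's inequality costs another factor 2. For $h$, use the single coefficient vector $(1,\dots,1)$.

(c) Here $\mathbf EV_T=0$, so (b) gives the upper bound. By mean dominance, $\|V_T\|\ge N^{-1/2}|\sum_ic_T(i)\xi_i|$, where the $\xi_i$ are independent centered uniform variables on $\{1/N,\dots,1\}$. They are symmetric, with $\mathbf E|\xi_i|\ge\frac15$. Write $\xi_i=e_i|\xi_i|$ and apply Jensen's inequality given the signs. □

Define
$$\beta(T,A):=\frac{\sum_ic_T(i)c_A(i)}{Nt_A(1-t_A)},\qquad \gamma:=\max_i\sup_{0\le y\le1}|Q_i(y)-y| .$$

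**Lemma 2:** For candidates $T$ and $A$,
$$1-|\beta(T,A)|\ge\sigma\,\partial(T,A),\qquad 1-\beta(T,A)\le\partial(T,A)/\sigma .$$
For any data in $[0,1]$,
$$\mathbf E^*V_T^*=\beta(T,\hat\Theta)V_{\hat\Theta},\qquad \mathbf E^*h^*=h,\qquad \sqrt N\gamma\le\kappa+\|V_{\hat\Theta}\|_\infty/\sigma .$$

*Proof:* The first line follows from C.1 and the identities
$$1-\beta=\frac{|A\setminus T|}{|A|}+\frac{|T\setminus A|}{|A^c|},\qquad 1+\beta=\frac{|A\cap T|}{|A|}+\frac{|A^c\cap T^c|}{|A^c|}.$$
The second follows from $Q_i=h+c_{\hat\Theta}(i)V_{\hat\Theta}\big/\big(\sqrt N\,t_{\hat\Theta}(1-t_{\hat\Theta})\big)$. □

Now fix $\delta\in(0,1]$ and $s\ge0$. Abbreviate $H=H(\delta)$, and put
$$W:=\delta m+J(\delta)+L+s .$$
Call an event *likely* if its probability is at least $1-Ce^{-s^2}$.

Take a partition as in C.2, with cells $\mathcal C_j$, exceptional sets $B_j$, and representatives $T_j\in\mathcal C_j$, for $j\le K(\delta)$. For $T\in\mathcal C_j$,
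$$|c_T(i)-c_{T_j}(i)|\le b_j(i):=\mathbb I\{i\in B_j\}+\delta,\qquad \sum_ib_j(i)\le2\delta N,\qquad\sum_ib_j(i)^2\le4\delta N. \tag{2}$$

**Lemma 3:** We have
$$m\le2\delta\sqrt N+CJ(\delta). \tag{3}$$
It is likely that $\sqrt N\gamma\le C(m+W)$, and that each of
$$\kappa,\qquad\kappa^*,\qquad\max_j\|V_{T_j}\|_\infty,\qquad\big|\max_T\|V_T\|-M\big|$$
is at most $CW$. The last two bounds are also likely for $V'$.

*Proof:* The process $N^{-1/2}\sum_ie_ic_T(i)$ is sub-Gaussian for the metric $\sqrt\partial$. In this metric, the representatives can be covered by $K(\max(u,\delta))$ sets of diameter at most $\sqrt u$. Dudley's inequality therefore bounds the complexity of $\{T_j\}$ by $CJ(\delta)$. Together with (2), this gives (3).

Lemma 1(b), applied to the subfamily $\{T_j\}$, gives $\mathbf E\max_j\|V_{T_j}\|_\infty\le CJ(\delta)$. Changing one observation changes $\sqrt N h$ and every $V_T$ by at most $N^{-1/2}$. The remaining claims follow from (1) and Lemmas 1 and 2, applied conditionally on the data in the case of $\kappa^*$. □

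We must next show that fresh noise can be fitted in the same direction as the original noise. By duality,
$$\|v\|=\max_{a\in\mathcal B}\langle a,v\rangle,\qquad\langle a,v\rangle:=\sum_ra_rv(r/N),$$
where $\mathcal B$ is the dual unit ball. When $p=\infty$, we retain in $\mathcal B$ only the signed coordinate vectors. In all cases $\sum_r|a_r|\le1$, so the *score* $\psi_a(u):=\sum_ra_r\mathbb I\{u\le r/N\}$ has oscillation at most 1.

For bounded $\psi$ on $(0,1]$, define
$$V_T[\psi]:=N^{-1/2}\sum_ic_T(i)\psi(U_i),\qquad Y(\psi):=\max_T|V_T[\psi]|,$$
$$Y_j(\psi):=\max_{T\in\mathcal C_j}\big(V_T[\psi]-V_{T_j}[\psi]\big),\qquad g_j(\psi):=\mathbf EY_j(\psi).$$
Then $V_T[\psi_a]=\langle a,V_T\rangle$. Symmetrization and contraction give $\mathbf EY(\psi)\le2m\|\psi\|_\infty$. Consequently
$$|Y_j(\psi)-Y_j(\varphi)|\le2Y(\psi-\varphi),\qquad|g_j(\psi)-g_j(\varphi)|\le4m\|\psi-\varphi\|_\infty. \tag{4}$$
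If $\psi$ has oscillation at most $w$, then (1) and (2) give
$$\mathbf P\big\{\pm(Y_j(\psi)-g_j(\psi))>w\sqrt{2\delta z}\big\}\le e^{-z}. \tag{5}$$

**Lemma 4:** It is likely that $Y_j(\psi_a)\le g_j(\psi_a)+CW$ for all $j$ and all $a\in\mathcal B$.

*Proof:* There are three cases.

*General norm.* Split $a$ into its positive and negative parts. This writes $\psi_a=\psi^+-\psi^-$, where $\psi^\pm$ are nonincreasing, take values in $[0,1]$, and jump only at multiples of $1/N$. For $\theta\in[0,1)$ put
$$\psi^\theta:=\delta\lfloor\psi^+/\delta+\theta\rfloor-\delta\lfloor\psi^-/\delta+\theta\rfloor .$$
Then $\int_0^1\psi^\theta d\theta=\psi_a$ and $\|\psi^\theta-\psi_a\|_\infty\le2\delta$. As $a$ and $\theta$ vary, at most $(N+1)^{4/\delta}$ functions $\psi^\theta$ occur, each with oscillation at most 5.

Apply (5) with $z=H+(4/\delta)\log(N+1)+s^2$. It is likely that $Y_j\le g_j+CW$ on all these functions, for all $j$. By convexity and (4),
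$$Y_j(\psi_a)\le\int_0^1Y_j(\psi^\theta)\,d\theta\le g_j(\psi_a)+8\delta m+CW .$$

*Power mean, $p<\infty$.* Let $p'>1$ be the conjugate exponent. The absolutely continuous functions on $[0,1]$ with $\|f\|_\infty\le1$ and $\|f'\|_{p'}\le1$ have uniform $\varepsilon$-entropy at most $C/\varepsilon$ [Birman and Solomjak (1967)]. For $a\in\mathcal B$, the function $f(y)=\int_y^1Na_{\lceil Nx\rceil}dx$ belongs to this class, and $\psi_a(u)=f((\lceil Nu\rceil-1)/N)$.

Hence, for $k\ge0$, the set of scores has an internal uniform net of radius $\delta2^{-k}$ and log-cardinality at most $C2^k/\delta$. Let $\pi_k$ map each score to a nearest point of that net.

A link $\varphi=\pi_k\psi_a-\pi_{k-1}\psi_a$ has $\|\varphi\|_\infty\le3\delta2^{-k}$. By (1), $Y(\varphi)\le\|\varphi\|_\infty(2m+\sqrt{2z})$ except with probability $e^{-z}$. Take $z=C2^k/\delta+s^2$, and apply a union bound over links and levels. It is likely that
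$$\sup_aY(\psi_a-\pi_0\psi_a)\le C(\delta m+\sqrt\delta+\delta s).$$
On the coarsest net, apply (5) with $z=H+C/\delta+s^2$. Now use (4).

*Power mean, $p=\infty$.* The scores are $\pm\mathbb I_{(0,y]}$, with $Ny$ an integer. Reflecting the $U_i$ reduces the problem to $0\le y\le\frac12$. Fix $j$ and the sign. Each process $(\mathbb I\{U_i\le y\}-y)/(1-y)$ is a martingale in $y$. Since $\sum_ic_T(i)=0$, the process
$$\tilde Y(y):=Y_j(\pm\mathbb I_{(0,y]})/(1-y)$$
is a maximum of martingales, and hence a submartingale. Its mean is nondecreasing, and lies in $[0,8m]$ by (4).

Split the values of $y$ into at most $9/\delta$ consecutive runs, on each of which this mean varies by at most $\delta m$. Let $y^+$ be the last point of a run. Doob's inequality for $e^{\lambda\tilde Y}$, with (1) and (2), gives
$$\mathbf P\Big\{\max_{y\le y^+}\tilde Y(y)>\mathbf E\tilde Y(y^+)+2\sqrt{2\delta z}\Big\}\le e^{-z}.$$
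Off this event, $Y_j-g_j\le\delta m+2\sqrt{2\delta z}$ throughout the run. Take $z=H+\log(9/\delta)+s^2$ and apply a union bound. □

The next lemma expresses the bootstrap process as the phantom's signal plus an independent copy of the original noise.

**Lemma 5:** There is a $c_0>0$ such that, if $W\le c_0m$, it is likely that
$$\max_T\big\|V_T^*-\beta(T,\hat\Theta)V_{\hat\Theta}-V'_T\big\|\le CW .$$

*Proof:* For small $c_0$, (3) yields
$$m\le4\delta\sqrt N. \tag{6}$$
By Lemma 3, it is likely that $\gamma\le\gamma_0:=Cm/\sqrt N$. Condition on data for which this holds.

Fix $y=r/N$. By Lemma 2, the difference to be bounded equals $N^{-1/2}\sum_ic_T(i)\zeta_i$ at $y$, where
$$\zeta_i:=\mathbb I\{U_i'\le Q_i(y)\}-\mathbb I\{U_i'\le y\}-(Q_i(y)-y).$$
Here $\zeta_i=\pm(\chi_i-\mathbf E^*\chi_i)$, with fixed signs and independent Bernoulli variables $\chi_i$ of mean at most $\gamma_0$. For $T\in\mathcal C_j$, (2) gives
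$$\Big|\sum_ic_T(i)\zeta_i\Big|\le\Big|\sum_ic_{T_j}(i)\zeta_i\Big|+\Big|\sum_ib_j(i)(\chi_i-\mathbf E^*\chi_i)\Big|+4\delta N\gamma_0 .$$
As $j$ and $r$ vary, there are $2K(\delta)N$ sums on the right. Apply Bernstein's inequality to each, with $z=H+\log N+s^2$. It is likely that the maximum in the lemma is at most
$$C\big(\sqrt{\gamma_0z}+z/\sqrt N+\delta m\big).$$
This is at most $CW$, because $W\ge1$ and (6) gives
$$\gamma_0(H+s^2)\le C\delta(H+s^2)\le CW^2,$$
$$\gamma_0\log N\le C(m^2+\log^2N)/\sqrt N\le C(\delta m+1),$$
$$z/\sqrt N\le4\delta(H+s^2)/m+1\le CW^2/m+1 .\qquad\square$$

To prove Theorem 2, choose $\delta$ so that $W/m\le2\omega+s/m$. The quantity being bounded never exceeds 2, so we may assume that $W/m$ is below a small constant. Work on the likely events of Lemmas 3–5. By Lemma 1(a),
$$\|V_{\hat\Theta}\|=M+O(W),\qquad\sqrt ND(\hat\Theta)=M+O(W). \tag{7}$$

Let $\mathcal C_j$ be the cell containing $\hat\Theta$, and choose $a\in\mathcal B$ with $\langle a,V_{\hat\Theta}\rangle=\|V_{\hat\Theta}\|$. Lemma 3 gives $Y_j(\psi_a)\ge M-O(W)$. Lemma 4 then gives $g_j(\psi_a)\ge M-O(W)$.

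The pair $(j,a)$ is independent of $U'$. By (5), it is therefore likely that $Y_j'(\psi_a)\ge M-O(W)$. By Lemma 3, some $T'\in\mathcal C_j$ then has $\langle a,V'_{T'}\rangle\ge M-O(W)$. Since $\beta(T',\hat\Theta)\ge1-\delta/\sigma$, Lemmas 1(a) and 5 give
$$\sqrt ND^*(T')\ge\big\langle a,\ \beta(T',\hat\Theta)V_{\hat\Theta}+V'_{T'}\big\rangle-O(W)\ge2M-O(W). \tag{8}$$
On the other hand, Lemma 2 shows that every candidate satisfies
$$\sqrt ND^*(T)\le|\beta(T,\hat\Theta)|\,\|V_{\hat\Theta}\|+\|V_T'\|+O(W)\le2M-\sigma M\,\partial(T,\hat\Theta)+O(W). \tag{9}$$
Compare (8) with (9) at $T=\hat\Theta^*$, and recall that $M\ge m/5$. We obtain
$$\partial(\hat\Theta^*,\hat\Theta)=O(W/m),\qquad \sqrt ND^*(\hat\Theta^*)=2M+O(W).$$
By (7), $R^*=2+O(W/m)$. □

*Proof of Theorem 3:* Constants may now depend on $\eta$. Lemmas 1 and 2 give $\mathbf E\sqrt N\gamma\le4+4m/\sigma$. So $\sqrt N\gamma\le Cm$ with probability at least $1-\eta$. Condition on such data, and fix a candidate $A$.

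Let $\Lambda(y):=\min(y,1-y)$. Put $\Gamma:=C_1m/\varepsilon$, with $C_1$ to be chosen, and $\tau:=\Gamma/\sqrt N$. By (3) and C.2, $m=o(\sqrt N)$, so $\tau\le1$ for large $N$. Under a new law $\tilde{\mathbf P}$, let the $U_i'$ be independent with c.d.f.s $y+\tau c_A(i)\Lambda(y)$. Then
$$\mathbf E^*(d\tilde{\mathbf P}/d\mathbf P^*)^2=\prod_i\big(1+\tau^2c_A(i)^2\big)\le e^{\Gamma^2/4}.$$

Under $\tilde{\mathbf P}$, the c.d.f. of $X_i^*$ is $Q_i+\tau c_A(i)\Lambda(Q_i)$, which is uniformly within $2\gamma$ of $y+\tau c_A(i)\Lambda(y)$. Thus $\tilde{\mathbf E}h^*$ is within $2\gamma$ of the identity, and $\tilde{\mathbf E}V_T^*$ is within $2\sqrt N\gamma$ of $\Gamma t_A(1-t_A)\beta(T,A)\Lambda$. By Lemma 1(a,b),
$$\tilde{\mathbf E}\max_T\Big|\sqrt ND^*(T)-\Gamma t_A(1-t_A)\|\Lambda\|\,|\beta(T,A)|\Big|\le Cm .$$

Mean dominance gives $\|\Lambda\|\ge\frac15$. Since $D^*(\hat\Theta^*)\ge D^*(A)$, Lemma 2 yields $\tilde{\mathbf E}\,\partial(\hat\Theta^*,A)\le Cm/\Gamma$. This is at most $\varepsilon/2$ if $C_1$ is large. Hence $\tilde{\mathbf P}\{\partial(\hat\Theta^*,A)\le\varepsilon\}\ge\frac12$, and Cauchy–Schwarz gives
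$$\mathbf P^*\{\partial(\hat\Theta^*,A)\le\varepsilon\}\ge\tfrac14e^{-\Gamma^2/4}.$$
The factor $\frac14$ can be absorbed in the exponent because $m\ge\sqrt\sigma/2$. □

## 3. LIPSCHITZ BOUNDARIES

Let $I=\{1/n,\dots,n/n\}^d$, with $d\ge2$. Take as candidates the grid traces of the sets
$$\{x:\ x_k\le f(x_{-k})\},\qquad k\in\{1,2\},$$
where $x_{-k}$ omits the $k$th coordinate and $f:[0,1]^{d-1}\to[\frac14,\frac34]$ is 1-Lipschitz. Allowing two directions lets us bound the true zone by symmetry. The collapse itself needs only one direction. Constants in this section may depend on $d$.

**Proposition 1:** *Conditions C.1–C.3 hold for large $n$, and*
$$m\asymp(\log n)^{3/4}\quad(d=2),\qquad m\asymp n^{d/2-1}\quad(d\ge3).$$
*In pure noise, for every mean-dominant norm and every $\alpha\in(0,1)$,*
$$q^*_\alpha\to0\ \text{ in probability},\qquad\text{whereas}\qquad\liminf q_\alpha\ge\tfrac18 .$$
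*Both conclusions remain true if $\alpha$ is any fixed negative power of $n$.*

*Proof: The true zone.* Nodes with $x_1,x_2\le\frac14$ lie in every candidate, and nodes with $x_1,x_2>\frac34$ lie in none. Nodes with $x_1\le\frac14$ and $x_2>\frac34$ lie in exactly the candidates with $k=1$. Their mirror images lie in exactly those with $k=2$. This gives C.1 and C.3 with $\sigma=\frac1{10}$.

Exchanging $x_1$ and $x_2$ preserves the law of the data and exchanges the two kinds of candidate. So $p_i=\frac12$ on the last two sets of nodes, whose combined volume tends to $\frac18$.

*Entropy.* The functions $f$ have uniform $\varepsilon$-entropy at most $C\varepsilon^{1-d}$ [Kolmogorov and Tikhomirov (1959)]. Taking $\varepsilon=\delta/4$ gives $H(\delta)\le C\delta^{1-d}$ for $\delta\ge2/n$. The same bound holds for smaller $\delta$, since there are at most $2n3^{n^{d-1}}$ candidates. Thus C.2 holds, with $J(\delta)\le C\log(2/\delta)$ when $d=2$, and $J(\delta)\le C\delta^{1-d/2}$ when $d\ge3$.

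In estimating $m$ we may replace $c_T(i)$ by $\mathbb I\{i\in T\}$, at a cost of at most 1.

*Complexity for $d\ge3$.* For the upper bound, use (3) with $\delta=1/n$. For the lower bound, note that a flat central candidate can be enlarged by any subset of the next layer of $n^{d-1}$ nodes. Add those nodes with $e_i=1$.

*Complexity for $d=2$.* The exponent $\frac34$ originates in matching theory [Shor (1986); Leighton and Shor (1989)].

For the upper bound, place independent standard normal weights on $\{-n,\dots,n\}^2$. Ding and Wirth (2023, Theorem 1.6) show that the largest ratio of total weight to edge perimeter, among connected sets containing the origin, has mean $O((\log n)^{3/4})$. Our candidates are connected, share a corner node, and have edge perimeter at most $5n$. Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian ones, so $m\le C(\log n)^{3/4}$.

For the lower bound, we adapt the multiscale construction of these papers to signs and Lipschitz graphs. As in Ding and Wirth, each step inspects only part of the affected area. Put
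$$\ell:=\lfloor\tfrac12\log_8n\rfloor,\qquad\theta:=1/\lceil2\sqrt\ell\,\rceil,\qquad f_0\equiv\tfrac12 .$$
At stage $j=0,\dots,\ell-1$, divide $[0,1]$ into intervals of length $w=8^{-j}$. On each of them, $f_j$ will be affine with slope in $\theta\mathbf Z\cap[-1,1]$. Leave $f_j$ unchanged where its slope is $\pm1$, and call the other intervals *active*.

The *core* of an active interval consists of the nodes $(x,y)$ with $x$ in its middle half and
$$\theta w/12\le|y-f_j(x)|\le\theta w/6 .$$
Consider the tent with slopes $\pm\theta$ that vanishes at the ends of the interval. Obtain $f_{j+1}$ by adding this tent if the signs in the core have positive sum, and subtracting it otherwise.

The tent has height at least $\theta w/4$ on the middle half. All later curves and cores stay within $\theta w/14$ of $f_{j+1}$. Since $\frac14-\frac1{14}>\frac16$, no sign is inspected twice. Moreover, a core lies entirely below $f_\ell$ if its sum is positive, and entirely above $f_\ell$ otherwise. For large $n$, the set $T$ below $f_\ell$ is a candidate.

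Each core has at least $cn^2\theta w^2$ nodes. It therefore contributes at least $cnw\sqrt\theta$, in conditional mean, to $\sum_{i\in T}e_i$. Uninspected signs contribute mean zero.

The derivatives of the tents are orthogonal, so $\int(f_j')^2\le\ell\theta^2\le\frac14$. The active intervals thus have total length at least $\frac34$ at every stage. Hence
$$m\ge c\ell\sqrt\theta-1\ge c'(\log n)^{3/4}.$$

*Collapse.* In every dimension $m/\sqrt{\log N}\to\infty$, so Theorem 1(a) applies to all mean-dominant norms. Let $\alpha$ be fixed or a negative power of $n$, and fix a small $\varepsilon>0$. With probability tending to one,
$$\mathbf P^*\{\partial(\hat\Theta^*,\hat\Theta)>\varepsilon\}<\alpha/2 .$$
Each node of the zone then lies in $T\triangle\hat\Theta$ for some candidate with $\partial(T,\hat\Theta)\le\varepsilon$. Such a $T$ has the same direction as $\hat\Theta$. By the Lipschitz property, their graphs are uniformly within $C\varepsilon^{1/d}+o(1)$. Hence $q_\alpha^*\le C\varepsilon^{1/d}+o(1)$, and $\varepsilon$ was arbitrary. □

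*Examples:* Families of bounded Vapnik–Chervonenkis dimension have bounded $m$. These include change-points, intervals, rectangles, and the straight boundaries simulated by K&C. Table 1 compares the cases for power means and fixed $\alpha$. The two volume bounds come from taking $\delta=1/m$ and $\delta=n^{-(d-2)/d}$ in the definition of $\omega$.

TABLE 1: The Bootstrap in Pure Noise, under C.1–C.3.

| *Candidates* | *Order of* $m^2$ | *Volume of the zone* |
|---|---|---|
| Bounded VC dimension | $1$ | does not vanish, for small $\alpha$ |
| Lipschitz, $d=2$ | $(\log n)^{3/2}$ | $O_P\big((\log n)^{-3/4}\log\log n\big)$ |
| Lipschitz, $d\ge3$ | $n^{d-2}$ | $O_P\big(n^{-(d-2)/d}\big)$ |

In the plane $m$ grows slowly, and we make no numerical claim for small grids.

## 4. DIAGNOSIS

A thin zone does not distinguish a real boundary from a phantom. The criterion values, which are computed in the course of finding the replicates, do.

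**Proposition 2:** *Assume C.1, C.2 and $m/L\to\infty$. In pure noise, $R^*\to2$ in probability. If instead $F\ne G$ are fixed and continuous, and $\min_T\partial(T,\Theta)\to0$, then $R^*\to1$ in probability.*

*Proof:* The first statement follows from Theorem 2. For the second, replace the data by their ranks divided by $N$. Then $\kappa\le1$ and $\sqrt ND(T)=\|V_T\|$. Lemmas 1 and 2 give
$$\mathbf E^*\max_T\big|D^*(T)-|\beta(T,\hat\Theta)|\,D(\hat\Theta)\big|\le(4m+15)/\sqrt N .$$
Since $\max_T|\beta(T,\hat\Theta)|=1$, it follows that
$$\mathbf E^*|R^*-1|\le\frac{4m+15}{\sqrt N\,D(\hat\Theta)} .$$

Return to the original scale. Along candidates approaching $\Theta$, the two empirical c.d.f.s converge uniformly in probability to $F$ and $G$. Mean dominance and the law of large numbers give
$$D(\hat\Theta)\ge\sigma^2(1-\sigma)\int|F-G|\,d(F+G)-o_P(1),$$
and the integral is positive. Finally, $m=o(\sqrt N)$ by (3) and C.2. □

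This suggests a safeguard: if $R^*>\frac32$, compute the zone from random permutations of the data instead. In pure noise, permutation reproduces the law of $\hat\Theta$ exactly, so the modified zone equals the true zone with probability tending to one. For a real boundary as in Proposition 2, the original zone is retained with probability tending to one. A permutation test could also make this decision; the ratio has the advantage of needing no additional resampling to do so.

*Faint Boundaries:* The collapse does not require exact equality of $F$ and $G$. Let $F$ be continuous, let $G\ll F$ depend on $I$, and put $\chi^2:=\int(dG/dF)^2dF-1$. By Cauchy–Schwarz, an event of pure-noise probability $\pi$ has probability at most $(e^{N\chi^2}\pi)^{1/2}$ under $(F,G;\Theta)$. Assume C.1, C.2 and $m/L\to\infty$, and apply Theorem 2 with $s=\varepsilon m$ for arbitrarily small $\varepsilon$. It follows that $q_\alpha^*\to0$ and $R^*\to2$ in probability, for every $\Theta$, whenever $N\chi^2=o(m^2)$.
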